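# A Short Proof of Convergence for Reward-Guided Flow Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-Guided Flow Merging (RFM) combines pre-trained generative models by inexact mirror ascent over densities. De Santi, Franke, Hsieh and Krause (2026) derive its almost sure convergence from the theory of asymptotic pseudotrajectories. We give an elementary proof based on one observation: the log-density minus the accumulated centered rewards converges in $L^2$. Integrating this against a maximizing sequence produces an optimal cluster point, and integrating it against that point gives convergence. The proof needs no differentiability and upgrades weak convergence to uniform convergence of log-densities. For smooth non-concave objectives, the same observation shows that all cluster points are stationary. Two counterexamples show how the original statement has to be read.

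## 1 Introduction

Control-based fine-tuning tilts a flow or diffusion model toward a reward (Domingo-Enrich et al., 2024). Repeating it with suitable surrogate rewards implements mirror ascent (Nemirovski & Yudin, 1983), which can optimize non-linear functionals of the generated density (De Santi et al., 2025). De Santi et al. (2026), hereafter DFHK, use this scheme to merge several models. Their main guarantee says that it reaches an optimal density even when each step is noisy and biased.

Their proof interpolates the iterates in continuous time and compares them with a mirror flow. It then applies the limit set theorem for asymptotic pseudotrajectories and identifies the chain-transitive sets of the flow. In finite dimensions a shorter route is known, which combines a recurrence theorem with a supermartingale lemma (Zhou et al., 2017). This leaves a natural question:

> *Does convergence of RFM follow directly from summing its updates?*

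**Our approach.** We sum the updates of the log-density and view the accumulated error as an element of $L^2$, where it converges almost surely. After this step the argument is deterministic. In particular, we may compare the iterates with a density chosen after seeing the whole trajectory. The complete proof is in Apx. A.2, and its only probabilistic input is the convergence of one square-integrable martingale.

**Our contributions.**

- An elementary proof of the convergence theorem of DFHK (their Sec. 6 and Apx. B.2), with weaker hypotheses and a stronger conclusion (Theorem 3).
- Short proofs of the accompanying guarantees: score retention (Theorem 1, by a known argument) and stationarity without concavity (Theorem 4).
- Counterexamples to two literal readings of the original statement (Apx. B).

## 2 Background and Notation

Let $\mu$ be a finite Borel measure on $\mathcal X\subseteq\mathbb R^d$, such as Lebesgue measure on a set of finite volume or the law of the initial model. We write $\mathcal P$ for the probability densities with respect to $\mu$, and set $\langle q,h\rangle=\int qh\,d\mu$. An unmarked norm is that of $L^\infty(\mu)$. Let
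$$\mathcal P_b=\{p\in\mathcal P:\log p\in L^\infty(\mu)\},\qquad d(p,q)=\|\log p-\log q\|.$$
This metric space is complete. Convergence in $d$ implies convergence in KL divergence, in total variation, and in the weak topology.

**Diffusion models.** Let $K(x,\cdot)$ be the law of a noising path that starts from $X_1=x$ and runs down to $t=0$, with drift $-\beta$ and diffusion coefficient $\sigma(t)$. The diffusion model with data density $p$ is the path law
$$\mathbf P^p=\int K(x,\cdot)\,p(x)\,d\mu(x).$$
Like DFHK, we work with noising processes to which the time-reversal formula applies (Anderson, 1982), such as the usual linear Gaussian ones. Thus, if $p^{(t)}$ is the Lebesgue density of $X_t$ under $\mathbf P^p$, then
$$dX_t=\big[\beta(X_t,t)+\sigma(t)^2\nabla\log p^{(t)}(X_t)\big]dt+\sigma(t)\,dB_t,\qquad 0<t<1. \tag{1}$$

**Martingales.** A martingale $M_n$ in a separable Hilbert space converges almost surely if its increments satisfy $\sum_k\mathbb E|\Delta_k|^2<\infty$. As in the scalar case, this follows from Doob's inequality and orthogonality of increments:
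$$\mathbb E\sup_{n\ge m}|M_n-M_m|^2\le4\sum_{k\ge m}\mathbb E|\Delta_k|^2\longrightarrow0 .$$

## 3 Reward-Guided Flow Merging with Inexact Updates

Given a reward $f$, priors $p^{pre,i}$, divergences $\mathcal D_i$ and weights $\alpha_i>0$, RFM maximizes
$$\mathcal G(p)=\langle p,f\rangle-\sum_i\alpha_i\,\mathcal D_i(p\,\|\,p^{pre,i}). \tag{2}$$
We allow any $\mathcal G:\mathcal P\to[-\infty,\infty)$ that is finite on $\mathcal P_b$ and has a locally bounded first variation $\delta\mathcal G:\mathcal P_b\to L^\infty(\mu)$. We call $\mathcal G$ *concave* if
$$\mathcal G(q)\le\mathcal G(p)+\langle q-p,\delta\mathcal G(p)\rangle\qquad(p\in\mathcal P_b,\ q\in\mathcal P). \tag{3}$$
In that case $\delta\mathcal G$ need not be a derivative: any locally bounded map satisfying (3) will do.

**The iteration.** An exact step maps $p_k$ to $p^\sharp_{k+1}\propto p_k\exp(\gamma_k\,\delta\mathcal G(p_k))$. An inexact step has a bias $b_k$ and a noise $U_k$:
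$$p_{k+1}\propto p_k\exp\big(\gamma_k[\delta\mathcal G(p_k)+b_k+U_k]\big),\qquad \mathbb E[U_k\mid\mathcal T_k]=0. \tag{4}$$
Equivalently, $b_k+U_k=\gamma_k^{-1}\log(p_{k+1}/p_{k+1}^\sharp)$ up to an additive constant. Here $(\mathcal T_k)$ is the history, $p_k$ and $\delta\mathcal G(p_k)$ are $\mathcal T_k$-measurable, and $b_k,U_k$ are $\mathcal T_{k+1}$-measurable, all jointly with $x$. The step sizes $\gamma_k>0$ are deterministic, with
$$\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty .$$

**Assumption 1 (Precompactness).** Almost surely, $\{\log p_k\}$ is precompact in $L^\infty(\mu)$.

**Assumption 2 (Errors).** $\sum_k\gamma_k\|b_k\|<\infty$ almost surely, and $\sum_k\gamma_k^2\,\mathbb E\|U_k\|^2<\infty$.

**Relation to the original statement.** These are the two assumptions in Apx. B.2 of DFHK, without their further conditions $\|b_k\|\to0$ and $\sum_k\gamma_k^2\mathbb E\|b_k\|^2<\infty$. Three points in our formulation come from their proof rather than their wording.

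1. *Errors.* Their proof treats $b_k,U_k$ as errors in the Robbins–Monro recursion (4). Their displayed definition instead uses $\delta\mathcal G(p_k)-\delta\mathcal G(p_k^\sharp)$. With that definition the theorem is false (Apx. B.1).
2. *Regularity.* Their proof treats $\delta\mathcal G$ as a vector field on $L^\infty$ and applies the tracking estimate for Lipschitz fields. For the main theorem we keep only local boundedness.
3. *Concavity.* Their proof of global optimality invokes concavity. Without it, their informal statement asserts convergence to a stationary point. This holds as convergence to the stationary set (Theorem 4), but a single limit need not exist (Apx. B.2).

## 4 Guarantees for Reward-Guided Flow Merging

**Score retention.** Fine-tuning $\mathbf P^p$ by stochastic optimal control, with a bounded terminal reward $r$, means solving
$$\max_{\mathbf Q:\ \mathbf Q_0=\mathcal N(0,I)}\ \mathbb E_{\mathbf Q}[r(X_1)]-D_{KL}(\mathbf Q\,\|\,\mathbf P^p). \tag{5}$$
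By Girsanov's theorem, the penalty is the control energy spent in changing the drift of the current model. The first result shows that (5) performs the exact step and returns the score needed for the next one.

> **Theorem 1 (Score retention).** Suppose $X_0\sim\mathcal N(0,I)$ under every $K(x,\cdot)$. Then the unique solution of (5) is $\mathbf P^q$, where $q\propto pe^r$. Its drift is $\beta+\sigma u^\star$, with $u^\star(x,t)=\sigma(t)\nabla\log q^{(t)}(x)$.

**Convergence under inexact updates.** Define the *advantage* as the centered surrogate reward,
$$A(p)=\delta\mathcal G(p)-\langle p,\delta\mathcal G(p)\rangle,\qquad A_k=A(p_k).$$

> **Lemma 2.** Let Assumptions 1 and 2 hold, and fix a finite measure $\nu\ll\mu$. Almost surely,
> $$R_n:=\log p_n-\sum_{k<n}\gamma_kA_k\quad\text{converges in }L^2(\nu).$$

Concavity says exactly that $\langle q,A_k\rangle\ge\mathcal G(q)-\mathcal G(p_k)$. Combining this with the lemma gives the main theorem.

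> **Theorem 3 (Convergence to a global optimum).** Let $\mathcal G$ be concave, and let Assumptions 1 and 2 hold. Almost surely, there is a maximizer $p^\star$ of $\mathcal G$ over $\mathcal P$ such that
> $$\|\log p_k-\log p^\star\|\to0\qquad\text{and}\qquad\sum_k\gamma_k\big[\mathcal G(p^\star)-\mathcal G(p_k)\big]<\infty .$$
> In particular, $p_k\rightharpoonup p^\star$, the terminal marginal of the optimal process $\mathbf P^{p^\star}$.

**Remark.** We assume neither existence nor uniqueness of a maximizer. For bounded $f$ and priors $\rho\in\mathcal P_b$, the theorem covers the intersection and union operators, whose divergences have first variations $\log(p/\rho)$ and $-\rho/p$ up to constants. On a bounded domain it also covers the non-smooth $W_1$ interpolation operator. There a Kantorovich potential is a subgradient of $W_1(\cdot,\rho)$ and can be chosen bounded by the diameter.

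**Non-concave objectives.** Call $p\in\mathcal P_b$ *stationary* if $A(p)=0$. Call $\mathcal G$ *smooth* if $\delta\mathcal G:\mathcal P_b\to L^\infty(\mu)$ is locally Lipschitz and
$$\mathcal G(q)-\mathcal G(p)=\int_0^1\big\langle q-p,\ \delta\mathcal G(p+s(q-p))\big\rangle\,ds\qquad(p,q\in\mathcal P_b). \tag{6}$$

> **Theorem 4 (Stationarity).** Let $\mathcal G$ be smooth, and let Assumptions 1 and 2 hold. Almost surely, $\mathcal G(p_k)$ converges, and $p_k$ approaches in $d$ a compact connected set of stationary points. If the stationary set is totally disconnected, for example countable, then $p_k$ converges to a single stationary point.

## 5 Related Work

**Mirror flows over probability measures.** DFHK follow the continuous-time approach of De Santi et al. (2025), which rests on the theory of Benaïm (1999). They estimate the accumulated noise in $L^\infty$, where a second-moment bound alone gives no cancellation. For example, if $U_k$ is the $k$-th Rademacher function times an independent random sign, then $\|\sum_{k=m}^n\gamma_kU_k\|=\sum_{k=m}^n\gamma_k$. Working in $L^2$ avoids this difficulty, and our proof constructs no flow.

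**Last-iterate convergence of mirror descent.** The closest earlier argument, and the simplest we know, is Theorem 4.1 of Zhou et al. (2017), for unbiased oracles in finite dimensions. Doan et al. (2018) give a deterministic counterpart. We keep their classical quasi-Fejér outline: find an optimal cluster point, then show that the divergence from it converges.

Zhou et al. carry out the first part with a recurrence proposition, based on Fenchel-coupling estimates and a martingale law of large numbers. For the second part they apply Gladyshev's supermartingale lemma to a fixed solution, and the conclusion must then be transferred to a random solution. Here Lemma 2 replaces all of these steps, because its exceptional event does not depend on the cluster point. Their theorem also treats other mirror maps and boundary solutions, which lie outside the setting of DFHK.

**Borrowed techniques.** Our bound on the normalizing constant is standard for exponential weights (Cesa-Bianchi & Lugosi, 2006). Expressing log-density increments through advantages is familiar from natural policy gradient (Agarwal et al., 2021). Convergent noise series in Hilbert space appear, for example, in Geiersbach & Scarinci (2020). The proof of Theorem 4 adapts the excursion argument of Bertsekas & Tsitsiklis (2000); see also Orabona (2020).

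**Fine-tuning via optimal control.** Domingo-Enrich et al. (2024) showed that memoryless dynamics yield the tilted terminal law. Passaro et al. (2026) state explicitly that the tilt preserves the path law given the endpoint. Theorem 1 is a consequence of that observation, and we claim no novelty for it.

## 6 Conclusion

Up to a remainder that converges in $L^2$, the log-density produced by RFM is the sum of its advantages. For concave objectives, integrating this identity against two choices of density proves convergence to a global optimum. As in DFHK, precompactness of the log-densities is a hypothesis, and verifying it for neural solvers is a separate problem.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 1

Let $Z=\langle p,e^r\rangle$. The laws $\mathbf P^q$ and $\mathbf P^p$ share the kernel $K$, so $d\mathbf P^q/d\mathbf P^p=e^{r(X_1)}/Z$. The objective in (5) therefore equals $\log Z-D_{KL}(\mathbf Q\|\mathbf P^q)$. The hypothesis on $K$ makes $\mathbf P^q$ feasible, so it is the unique maximizer. Its drift is given by (1). ∎

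### A.2 Proofs of Lemma 2 and Theorem 3

Additive constants cancel in (4), so we may center $b_k$ and $U_k$ under $p_k$. This at most doubles their norms and preserves $\mathbb E[U_k\mid\mathcal T_k]=0$. With $w_k=\gamma_k(A_k+b_k+U_k)$, the update becomes
$$\log p_{k+1}=\log p_k+w_k-c_k,\qquad c_k=\log\langle p_k,e^{w_k}\rangle,\qquad\langle p_k,w_k\rangle=0. \tag{7}$$

**Proof of Lemma 2.** A locally bounded map is bounded on compact sets, so $\sup_k\|A_k\|<\infty$ almost surely. Assumption 2 then gives $\sum_k\|w_k\|^2<\infty$ almost surely. Since $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, we have $0\le c_k\le\|w_k\|^2$ for all large $k$. Now
$$R_{k+1}-R_k=\gamma_kU_k+(\gamma_kb_k-c_k).$$
The first terms are martingale differences in $L^2(\nu)$ with summable second moments. The terms in parentheses are absolutely summable in $L^\infty$. Hence both series converge in $L^2(\nu)$ almost surely. ∎

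**Proof of Theorem 3.** Choose deterministic $q_1,q_2,\ldots\in\mathcal P$ with $\mathcal G(q_j)\to\sup\mathcal G$, and let $\nu=(1+\sum_j2^{-j}q_j)\mu$. Fix an outcome for which $\{\log p_k\}$ is precompact and $R_n$ converges in $L^2(\nu)$.

Let $q$ be one of the $q_j$ or any element of $\mathcal P_b$. Then $q\mu$ has a bounded density with respect to $\nu$, so $\langle q,R_n\rangle$ converges. By the definition of $R_n$ and by (3),
$$\langle q,\log p_n\rangle-\langle q,R_n\rangle=\sum_{k<n}\gamma_k\langle q,A_k\rangle,\qquad\langle q,A_k\rangle\ge\mathcal G(q)-\mathcal G(p_k). \tag{8}$$
The left side is bounded in $n$, and hence so are the partial sums.

**Step 1: take $q=q_j$.** Since $\sum_k\gamma_k=\infty$, boundedness forces $\limsup_k\mathcal G(p_k)\ge\mathcal G(q_j)$ for every $j$. Along some subsequence, therefore, $\mathcal G(p_k)\to\sup\mathcal G$ and $p_k\to p^\star\in\mathcal P_b$ in $d$. Along it, (3) gives
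$$\mathcal G(p_k)\le\mathcal G(p^\star)+\langle p_k-p^\star,\delta\mathcal G(p^\star)\rangle\longrightarrow\mathcal G(p^\star),$$
so $p^\star$ is a maximizer.

**Step 2: take $q=p^\star$.** The terms of the series in (8) are now at least $\gamma_k[\mathcal G(p^\star)-\mathcal G(p_k)]\ge0$. The series therefore converges, which proves the summability claim. By (8), $\langle p^\star,\log p_n\rangle$ converges, and hence so does $D_{KL}(p^\star\|p_n)$. The subsequence of Step 1 shows that its limit is $0$.

Every cluster point $p'$ thus satisfies $D_{KL}(p^\star\|p')=0$, so $p'=p^\star$. By precompactness, $d(p_n,p^\star)\to0$. ∎

**Remark (Singular competitors).** Suppose that (4) holds pointwise, the hypotheses hold with true suprema as norms, and (3) holds for every probability measure $q$. The same proof, with $\nu=\mu+\sum_j2^{-j}q_j$, then shows that $p^\star$ is optimal among all probability measures.

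### A.3 Proof of Theorem 4

We keep the notation (7) and write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. Constants may depend on the outcome. The closure of the trajectory is compact, so $\mathcal G$, which is continuous by (6), is bounded on it. By a finite cover, $\delta\mathcal G$ has a common Lipschitz constant on all sufficiently small balls centered in it.

**Step 1: the squared advantages are summable.** For large $k$, the proof of Lemma 2 gives
$$p_{k+1}-p_k=p_k\big(w_k+O(\|w_k\|^2)\big),$$
uniformly in $x$. Every density on the segment from $p_k$ to $p_{k+1}$ is within distance $2\|w_k\|$ of $p_k$. Hence (6) yields
$$\mathcal G(p_{k+1})-\mathcal G(p_k)=\gamma_k\langle p_k,A_k^2\rangle+\gamma_k\langle p_k,A_kU_k\rangle+O\big(\gamma_k\|b_k\|+\|w_k\|^2\big).$$
The last terms are summable. For each integer $C$, the middle terms multiplied by $\mathbf 1\{\|A_k\|\le C\}$ are martingale differences with summable variances. Almost surely, some $C$ makes all these indicators equal to $1$, so the series of middle terms converges.

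Since $\mathcal G(p_k)$ is bounded, it follows that $\sum_k\gamma_k\langle p_k,A_k^2\rangle<\infty$ and that $\mathcal G(p_k)$ converges. The $p_k$ are uniformly bounded away from zero, so also $\sum_k\gamma_k\|A_k\|_2^2<\infty$.

**Step 2: cluster points are stationary.** Fix $\varepsilon>0$. Let $n(m)$ be the first index $n\ge m$ with $\|A_n\|_2\le\varepsilon$. It exists by Step 1, because $\sum_k\gamma_k=\infty$. Lemma 2 with $\nu=\mu$ gives
$$\|\log p_{n(m)}-\log p_m\|_2\le\|R_{n(m)}-R_m\|_2+\frac1\varepsilon\sum_{k\ge m}\gamma_k\|A_k\|_2^2\longrightarrow0 .$$
Suppose $p_m\to\tilde p$ along a subsequence. Along it, $\log p_{n(m)}\to\log\tilde p$ in $L^2$, and hence in $L^\infty$ by precompactness. Continuity of $A$ gives $\|A(\tilde p)\|_2\le\varepsilon$. As $\varepsilon$ is arbitrary, $\tilde p$ is stationary.

**Step 3: the cluster set is connected.** A precompact sequence approaches its compact cluster set. Suppose this set splits into two nonempty compact parts at positive distance. Since $d(p_{k+1},p_k)\to0$, infinitely many iterates lie at least a third of that distance from both parts. They have a cluster point in neither part, a contradiction. ∎

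## Appendix B. Two Counterexamples

Both examples have $U_k=0$ and $\|b_k\|=O(\gamma_k)$, with iterates in a compact subset of $\mathcal P_b$. They therefore satisfy both assumptions in Apx. B.2 of DFHK in full.

### B.1 Errors must be measured relative to the step size

Suppose the errors are defined by $b_k+U_k=\delta\mathcal G(p_k)-\delta\mathcal G(p_k^\sharp)$ instead of by (4). Take distinct positive priors $\rho_1,\rho_2$ on two points, and let
$$\mathcal G(p)=-\tfrac12D_{KL}(p\|\rho_1)-\tfrac12D_{KL}(p\|\rho_2).$$
Let the solver always return its input, so that $p_k=\rho_1$ for all $k$. The exact step moves by $O(\gamma_k)$, so this definition gives $U_k=0$ and $\|b_k\|=O(\gamma_k)$. Yet the only stationary point is proportional to $\sqrt{\rho_1\rho_2}$, and it differs from $\rho_1$.

### B.2 Without concavity, a single limit need not exist

We use a classical example: there is a $C^\infty$ function $F$ on $\mathbb R^2$ with a bounded gradient trajectory whose limit set is a circle (Palis & de Melo, 1982; Absil et al., 2005). Changing the sign of $F$ if necessary, we take it to be an ascent trajectory.

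Let $\mathcal X$ have three points. The substitution $z=\sqrt p$ maps the simplex onto an octant of the unit sphere. It turns the equation $\frac{d}{dt}\log p=A(p)$ into $\dot z=\frac14\operatorname{grad}\mathcal G$.

Take a closed disc containing the closure of the trajectory in its interior. Map it conformally into the open octant, by a similarity followed by inverse stereographic projection. Transport $F$ along this map, and extend it to a smooth function $\mathcal G$ on the simplex. The conformal change multiplies the gradient by a factor between two positive constants. The equation therefore has a solution $p(t)$ that stays in a compact subset of $\mathcal P_b$ and whose limit set is a closed curve.

Set $p_k=p(\gamma_0+\dots+\gamma_{k-1})$. By Taylor's theorem, (4) holds with $U_k=0$ and $\|b_k\|=O(\gamma_k)$. Since $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, every point of the curve is a cluster point of $(p_k)$.

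This objective can be put in the form (2). Choose the extension so that $\mathcal G(p)+|p-p_0|^2$ has a unique maximizer $\rho$. Up to a constant, $\mathcal G=-\mathcal D_1(\cdot\|p_0)-\mathcal D_2(\cdot\|\rho)$, where $\mathcal D_1$ is squared Euclidean distance and $\mathcal D_2(\cdot\|\rho)$ is smooth, nonnegative and zero only at $\rho$.
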